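\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks[4]

\begin{document}
\title{The Exact Price of Heterogeneous Attacks in Decentralized Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In adversarial training over graphs, agents may face attacks of different norms and strengths, and the network minimizes a Perron-weighted average of their risks. This work asks which single attack that average protects against when the model is an arbitrary nonlinear classifier. We give a data-free decoding rule that turns any model into one whose risk under a target attack is at most $C$ times the network risk, with the smallest $C$ that any method can guarantee. For two classes, we determine $C$ for every network. For $m$ classes, when agents of total weight $\alpha$ train adversarially and the rest train on clean data, robustness at half the radius has $C=1$ exactly when $\alpha\ge 1-1/m$. Below this threshold, the cross-entropy value is $\log m/(h(\alpha)+\alpha\log(m-1))$, where $h$ is the binary entropy. Equally weighted $\ell_1$ and $\ell_\infty$ agents yield $\ell_2$ robustness at the geometric mean of their radii, with $C=1$ for two classes. This radius was known for locally affine models. We also prove that decoding cannot be omitted, and that it can require exponentially many attack queries.
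\end{abstract}

\begin{IEEEkeywords}
Robustness, adversarial training, heterogeneous networks, multiple perturbations, Fano's inequality
\end{IEEEkeywords}

\section{Introduction}
Adversarial training defends a classifier by fitting it to the worst perturbation of each sample within a norm ball \cite{goodfellow,madry}. The protection is specific to that ball, and a model trained against one norm often fails against another \cite{tb}. This matters in networks, where agents may anticipate different threats and some may be unable to afford adversarial examples at all \cite{hong}.

Cao, Rizk, Vlaski, and Sayed \cite{cao} introduced diffusion and consensus strategies in which each agent has its own norm and radius. They analyzed the convergence of these strategies for a weighted average $J$ of the local adversarial risks. They also simulated two heterogeneous networks: one with half of the agents trained on clean data, and one split evenly between $\ell_2$ and $\ell_\infty$ attacks. However, an attacker is not obliged to draw its threat model from the mixture used in training. We therefore ask: \emph{against which single attack does a small value of $J$ give protection, and how much risk is lost in the transfer?}

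When the loss is convex in the input, Jensen's inequality gives protection against the weighted Minkowski average of the agents' balls. In the same spirit, a classifier that is affine on the attacked region and robust on a union of balls is robust on their convex hull \cite{tb,ch20}. Croce and Hein computed the largest $\ell_p$ ball in the hull of an $\ell_1$ ball and an $\ell_\infty$ ball \cite{ch20}, and conjectured that the conclusion holds approximately for neural networks \cite{ch22}. For general classifiers the known result is negative. Tram\`er and Boneh \cite{tb} gave a distribution on which robustness to a union is attainable, while no classifier resists all convex combinations of the two attacks. We determine what does survive without convexity.

Our approach draws on two lines of work. Tram\`er \cite{tramer} used minimum-distance decoding to turn a detector of radius $\epsilon$ into an inefficient classifier of radius $\epsilon/2$. Our decoding rule is a soft, weighted version of that idea. Conflict graphs, hypergraphs, and transport duality have been used to compute the optimal robust loss for a given distribution and attack \cite{bhagoji19,bhagoji21,dai,trillos}. We use conflict hypergraphs to compare two attack models uniformly over distributions. To our knowledge, this comparison has not been studied.

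We obtain the following results.

(1) We characterize the best transfer constant, which we call the \emph{price}, for any network and any number of classes. One explicit decoder attains it, sample by sample. The price equals one exactly when the Perron vector admits certain couplings. For two classes, the price of every network is given by a fractional vertex cover or by an entropy.

(2) We solve both kinds of heterogeneous networks from \cite{cao} in closed form, for all weights and any number $m$ of classes. Networks with clean agents have a sharp threshold at adversarial weight $1-1/m$. Networks with two norms are protected, after decoding, against all intermediate norms at once. The radius can exceed what the union of the two balls provides by a power of the dimension. The main technical step is a sharp inequality whose exponent is given by Fano's function.

(3) We show that this robustness is information-theoretic. Every exact minimizer of $J$ may fail at a much smaller radius before decoding, and black-box decoding has exponential query complexity in the worst case.

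\section{Foundations and Approach}
\subsection{Problem formulation}
Let $K$ agents be linked by a primitive left-stochastic matrix $A$, with Perron vector $\pi$ normalized so that $A\pi=\pi$, $\pi_k>0$, and $\sum_k\pi_k=1$. Agent $k$ trains against the ball
\begin{equation}
\B_k\triangleq\{\delta\in\mathbb{R}^M:\|\delta\|_{p_k}\le\epsilon_k\}
\end{equation}
where $p_k\in[1,\infty]$ and $\epsilon_k\ge0$. The agent is \emph{clean} if $\epsilon_k=0$. To isolate the effect of the attack models, we adopt the following condition throughout.

\begin{assumption}
(\textbf{Common data distribution}) All agents draw their samples $(\boldsymbol{x},\boldsymbol{y})$ from one arbitrary distribution on $\mathbb{R}^M\times\{1,\ldots,m\}$, with $m\ge2$. $\hfill\square$
\end{assumption}

A classifier $f$ maps each input $x$ continuously to a probability vector $(f_1(x),\ldots,f_m(x))$. Its loss is $\phi(f_y(x))$, where either
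\begin{equation}
\phi(r)=1-r\qquad\text{or}\qquad\phi(r)=-\log r
\end{equation}
The first choice is the \emph{classification error} of a label drawn from $f(x)$, and the second is the \emph{cross-entropy}. We set $\psi(t)=\max\{1-t,0\}$ in the first case and $\psi(t)=e^{-t}$ in the second. Thus $\phi(r)\le t$ if, and only if, $r\ge\psi(t)$. Logarithms are natural, and $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$.

The objective of the strategies in \cite{cao} is $J(f)=\mathbb{E}L_{\boldsymbol{y}}(\boldsymbol{x})$, where
\begin{equation}\label{L}
L_y(x)\triangleq\sum_{k=1}^K\pi_k\sup_{\delta\in\B_k}\phi\big(f_y(x+\delta)\big)
\end{equation}
Agents with the same ball can be merged by adding their weights. We compare $J$ with the risk under a \emph{target} attack,
\begin{equation}
R(g)\triangleq\mathbb{E}\sup_{\delta\in\B}\phi\big(g_{\boldsymbol{y}}(\boldsymbol{x}+\delta)\big)
\end{equation}
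where $\B=-\B$ is a nonempty compact convex set that no agent needs to have trained against. The \emph{price} $C^\star$ is the smallest constant $C$ such that
\begin{equation}\label{price}
\inf_g R(g)\le C\inf_f J(f)\quad\text{for every distribution}
\end{equation}
and $C^\star=\infty$ if there is none. A constant input with a uniform label shows that $C^\star\ge1$.

\subsection{Algorithm development}
Definition (\ref{price}) allows $g$ to depend on the distribution. Algorithm \ref{alg} uses only the trained model. Given a possibly attacked input, it finds, for each label, the possible origin at which the network loss is smallest.

\begin{algorithm}[htb]
\caption{: Decoding of a trained model.}\label{alg}
\begin{algorithmic}
\Require Model $f$, target $\B$, constant $C$, input $u$.
\Ensure A vector $g(u)$.
\For{$y=1\to m$}
\State $t_y(u)=\sup_{x\in u+\B}\psi\big(C L_y(x)\big)$
\EndFor
\State $g_y(u)=t_y(u)+\frac1m\big(1-\sum_{y'}t_{y'}(u)\big)$ for every $y$.
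\end{algorithmic}
\end{algorithm}

To find out how large $C$ must be, consider points $x_1,\ldots,x_m$, one for each label. We call an array $[r_{yk}]\in[0,1]^{m\times K}$ \emph{feasible} for these points if
\begin{equation}\label{feas}
\bigcap_{y\in S}(x_y+\B_{k_y})\ne\emptyset\quad\Longrightarrow\quad\sum_{y\in S}r_{yk_y}\le1
\end{equation}
for every set $S$ of labels and every choice of agents $k_y$. These are the conflict constraints of \cite{bhagoji21,dai}. The next lemma is their basic property, in a continuous form for which see also \cite{countable}. It is proved in Appendix \ref{apA}, together with the theorem that follows it.

\begin{lemma}\label{lem1}
(\textbf{Feasible arrays}) For every $f$, the array $r_{yk}=\inf_{x_y+\B_k}f_y$ is feasible. Conversely, for every feasible array there is a classifier with $f_y\ge r_{yk}$ on $x_y+\B_k$ for all $y$ and $k$. $\hfill\square$
\end{lemma}

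\begin{theorem}\label{th1}
(\textbf{Optimality of the decoder}) For $1\le C<\infty$, the following statements are equivalent.

(i) $C^\star\le C$.

(ii) For all $x_1,\ldots,x_m\in\B$ and every feasible array,
\begin{equation}\label{kraft}
\sum_{y=1}^m\psi(CE_y)\le1,\qquad E_y\triangleq\sum_{k=1}^K\pi_k\phi(r_{yk})
\end{equation}

(iii) For every $f$, Algorithm \ref{alg} returns a classifier $g$ such that
\begin{equation}\label{pointwise}
\sup_{\delta\in\B}\phi\big(g_y(x+\delta)\big)\le C L_y(x)\quad\text{for all }x,y
\end{equation}
$\hfill\square$
\end{theorem}

The proof of (\ref{pointwise}) does not use continuity of $f$, so it also covers hard decision rules. Since no data are involved, any agent, including a clean one, can decode its own iterate $\boldsymbol{w}_{k,n}$ into a model $\boldsymbol{g}_{k,n}$ with
\begin{equation}
R(\boldsymbol{g}_{k,n})\le C^\star J(\boldsymbol{w}_{k,n})
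\end{equation}
whenever $C^\star$ is finite. Bounds on the network risk, such as those of \cite{cao}, thus become bounds under the target attack. In the other direction, lower bounds on the optimal risk under one attack become lower bounds for heterogeneous networks.

\section{Analysis in general networks}
\subsection{Transfer without loss}
We first describe the networks for which the price is one. The answer is the same for both losses, and the proofs are in Appendix \ref{apB}.

\begin{theorem}\label{th2}
(\textbf{Coupling criterion}) The price equals one if, and only if, for all $x_1,\ldots,x_m\in\B$ there exist jointly distributed random agents $\boldsymbol{k}_1,\ldots,\boldsymbol{k}_m$, each with law $\pi$, such that
\begin{equation}\label{meet}
\bigcap_{y=1}^m(x_y+\B_{\boldsymbol{k}_y})\ne\emptyset\quad\text{almost surely}
\end{equation}
$\hfill\square$
\end{theorem}

\begin{corollary}\label{co1}
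(\textbf{One norm, many strengths}) Let all agents and the target use the same norm, and let the target have radius $\rho>0$. Then $C^\star=1$ if
\begin{equation}\label{tails}
(m-1)\sum_{k:\,\epsilon_k\le\rho-t}\pi_k\ \le\sum_{k:\,\epsilon_k\ge\rho+t}\pi_k\quad\text{for all }t>0
\end{equation}
For the $\ell_\infty$ norm with $2^M\ge m$, this condition is also necessary. $\hfill\square$
\end{corollary}

In words, an agent that falls short of the target by $t$ is offset by $m-1$ times its weight in agents that exceed the target by $t$. For losses that are convex in the input, it would be enough to have $\sum_k\pi_k\epsilon_k\ge\rho$.

\subsection{The exact price for two classes}
When no coupling exists, the cross-entropy price is governed by the following inequality, proved in Appendix \ref{apC}. We write
\begin{equation}
F_m(\alpha)\triangleq h(\alpha)+\alpha\log(m-1)
\end{equation}
for the function that appears in Fano's inequality.

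\begin{lemma}\label{lem2}
(\textbf{A sharp inequality with Fano's exponent}) Let $0<\alpha\le1-1/m$, and let $r_y,c_y\ge0$ satisfy $c_y+\sum_{y'\ne y}r_{y'}\le1$ for $y=1,\ldots,m$. Then
\begin{equation}\label{fano}
\sum_{y=1}^m\big(r_y^{\alpha}c_y^{1-\alpha}\big)^{\log m/F_m(\alpha)}\le1
\end{equation}
Equality holds when $r_y=\alpha/(m-1)$ and $c_y=1-\alpha$ for all $y$. $\hfill\square$
\end{lemma}

For $m=2$, the hypothesis is symmetric in $r$ and $c$, so (\ref{fano}) holds for all $\alpha\in(0,1)$. That case is a dual form of a known fact: a binary erasure channel is more capable than the binary symmetric channel of the same capacity \cite{nair}. We are not aware of an earlier proof for $m\ge3$.

For $z\in\mathbb{R}^M$, let $\mathcal{E}(z)$ be the set of ordered pairs $(k,\ell)$, with $k=\ell$ allowed, such that $z\in\B_k+\B_\ell$. Define
\begin{equation}\label{V}
V(z)\triangleq\min_{\substack{r\in[0,1]^K\\ r_k+r_\ell\le1,\ (k,\ell)\in\mathcal{E}(z)}}\ \sum_{k=1}^K\pi_k\phi(r_k)
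\end{equation}
For the classification error, $V(z)$ is the weighted fractional vertex cover number of the graph $\mathcal{E}(z)$. For the cross-entropy, it is the entropy of $\pi$ relative to the constraint polytope, in the sense of \cite{cklms}. The next result is proved in Appendix \ref{apD}.

\begin{theorem}\label{th3}
(\textbf{Price of an arbitrary network for two classes}) If $m=2$, then for both losses
\begin{equation}
C^\star=\frac{\phi(1/2)}{\min_{z\in2\B}V(z)}
\end{equation}
where a zero denominator means $C^\star=\infty$. $\hfill\square$
\end{theorem}

\section{Analysis in networks with two types of agents}
\subsection{Clean and adversarial agents}
If the adversarial agents carry weight $\alpha$, discarding the clean term of $J$ gives the factor $1/\alpha$. The following result, proved in Appendix \ref{apE}, shows exactly when and by how much the clean agents improve on this factor.

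\begin{theorem}\label{th4}
(\textbf{Price of clean agents}) Let agents of total weight $\alpha\in(0,1)$ use the $\ell_p$ ball of radius $\epsilon>0$, and let the others be clean. Let the target be the $\ell_p$ ball of radius $\rho>0$.

(a) If $\rho\le\epsilon/2$ and $\alpha\ge1-1/m$, then $C^\star=1$.

(b) If $\rho\le\epsilon/2$ and $\alpha<1-1/m$, then
\begin{equation}\label{cleanprice}
C^\star=\begin{cases}(1-1/m)/\alpha&\text{(classification error)}\\ \log m/F_m(\alpha)&\text{(cross-entropy)}\end{cases}
\end{equation}
and both values exceed one.

(c) If $\epsilon/2<\rho\le\epsilon$, then $C^\star=1/\alpha$.

(d) If $\rho>\epsilon$, then $C^\star=\infty$. $\hfill\square$
\end{theorem}

A network can therefore leave a weight of $1/m$ untrained against attacks and still guarantee radius $\epsilon/2$ with no loss. If it leaves any more, it has no such guarantee at any positive radius. The threshold concerns Perron weight rather than the number of agents. For example, under the averaging rule on an undirected graph, $\pi_k$ is proportional to the size of the neighborhood of $k$ \cite{sayed}, so adversarial training at the hubs counts for more.

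\subsection{Agents with different norms}
We now consider two balls $\B_1$ and $\B_2$, with weights $\alpha\in(0,1)$ and $1-\alpha$. The proofs for this subsection are in Appendix \ref{apF}.

\begin{theorem}\label{th5}
(\textbf{Price of two attack models}) If $\B\subseteq\frac12(\B_1+\B_2)$, then
\begin{equation}\label{twoprice}
C^\star\le\begin{cases}\dfrac{1-1/m}{\min\{\alpha,1-\alpha\}}&\text{(classification error)}\\[2mm] \log m/h(\alpha)&\text{(cross-entropy)}\end{cases}
\end{equation}
Equality holds if $\B$ contains $m$ points whose pairwise differences lie outside $2\B_1\cup2\B_2$. $\hfill\square$
\end{theorem}

Suppose $p_1<p_2$ and $\epsilon_1,\epsilon_2>0$, and introduce
\begin{equation}
\Delta\triangleq\frac1{p_1}-\frac1{p_2},\ \ \sigma\triangleq\Big(\frac{\epsilon_1}{\epsilon_2}\Big)^{\frac1\Delta},\ \ \Lambda\triangleq\min\Big\{\sigma,\frac M\sigma\Big\}^{\frac\Delta2}
\end{equation}
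Neither ball contains the other when $1<\sigma<M$. The number $\Lambda$ measures how different they are, and it reaches $M^{\Delta/4}$ at $\sigma=\sqrt M$.

\begin{corollary}\label{co2}
(\textbf{Interpolation of robustness}) The decoder with target $\frac12(\B_1+\B_2)$ and the constant in (\ref{twoprice}) is robust, simultaneously for all $\theta\in(0,1)$, to $\ell_p$ attacks of radius $\rho_\theta$, where
\begin{equation}
\frac1p=\frac{1-\theta}{p_1}+\frac\theta{p_2},\qquad\rho_\theta=\frac{e^{h(\theta)}}{2}\,\epsilon_1^{1-\theta}\epsilon_2^{\theta}
\end{equation}
That is, (\ref{pointwise}) holds for each of these balls. For $\theta=1/2$, the radius is $\sqrt{\epsilon_1\epsilon_2}$, and:

(a) the price of this ball equals the bound (\ref{twoprice}) if $\Lambda>4m$;

(b) if $\sigma\in\{1,\ldots,M\}$, every larger $\ell_p$ ball has infinite price;

(c) $\B_1\cup\B_2$ contains no centered $\ell_p$ ball of radius greater than $2\sqrt{\epsilon_1\epsilon_2}/\Lambda$. $\hfill\square$
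\end{corollary}

For two classes and $\alpha=1/2$, both constants in (\ref{twoprice}) equal one. Write $R_{p,\epsilon}$ for the risk under $\ell_p$ attacks of radius $\epsilon$. Then every classifier $f$ decodes into a classifier $g$ such that, for every distribution,
\begin{equation}\label{headline}
R_{2,\sqrt{\epsilon_1\epsilon_2}}(g)\le\tfrac12R_{1,\epsilon_1}(f)+\tfrac12R_{\infty,\epsilon_2}(f)
\end{equation}
For $\sigma\in\{1,\ldots,M\}$, this is the same $\ell_2$ radius that the convex hull gives for affine classifiers \cite{ch20,ch22}. There is no conflict with the counterexample of \cite{tb}, whose attacker may use any convex combination of the two balls. Our target uses only the midpoint.

\subsection{The role and the cost of decoding}
One might hope that minimizing $J$ well would give (\ref{headline}) with $g=f$, or that $g$ would be cheap to evaluate. Neither holds in general, as shown in Appendix \ref{apG}.

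\begin{theorem}\label{th6}
(\textbf{Decoding is necessary}) In the setting of Corollary \ref{co2} with $\theta=1/2$, there is a two-point distribution with the following property. The minimum of $J$ is zero, and every minimizer has classification error one under $\ell_p$ attacks of radius $5\sqrt{\epsilon_1\epsilon_2}/\Lambda$. $\hfill\square$
\end{theorem}

After decoding, each of these minimizers has zero risk at radius $\sqrt{\epsilon_1\epsilon_2}$. Thus a distribution-free form of the conjecture in \cite{ch22} fails for the trained model, and (\ref{headline}) is a form that is true.

For the next statement, a \emph{query} either evaluates $f$ at a point, or specifies $(x,y,k)$ and receives a minimizer of $f_y$ over $x+\B_k$ together with the value of $f$ there. The second type is an exact attack by agent $k$.

\begin{theorem}\label{th7}
(\textbf{Query complexity of decoding}) Let $m=2$, $p_1=1$, $p_2=\infty$, and $8\le\sigma\le M/33$. Consider any possibly randomized decoder that uses no data and makes at most $T$ queries per input. There exist a classifier $f$, valid answers to the queries, and a distribution with $J(f)=0$, for which the decoder has classification error at least
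\begin{equation}
\tfrac12-T\,2^{-\lfloor\sigma/8\rfloor}
\end{equation}
under $\ell_2$ attacks of radius $\sqrt{\epsilon_1\epsilon_2}$. $\hfill\square$
\end{theorem}

Detection is much cheaper. Suppose a hard classifier is correct on $x+(\B_1\cup\B_2)$, and let it abstain at $u$ unless it is constant on $u+\B_2$. This test takes one evaluation and one attack query, and it accepts $x$. It never returns a wrong label for $u\in x+\B_1+\B_2$, because $u+\B_2$ then meets $x+\B_1$. Combined with the reduction of \cite{tramer}, this observation explains the midpoint target when the network risk is zero.

\section{Numerical illustration}
We evaluate the formulas for the MNIST networks of \cite{cao}; no models are trained here. These networks have $m=10$, $M=784$, and 30 equally weighted agents split into two halves. The radii are $2$ for $\ell_2$ and $0.3$ for $\ell_\infty$. Table \ref{tab} lists the prices.

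\begin{table}[htb]
\centering
\caption{Prices for ten classes and equal weights}\label{tab}
\begin{tabular}{llcc}
\toprule
network&target&error&cross-entropy\\
\midrule
clean $+\ \ell_\infty$&$\ell_\infty$, radius $0.15$&$1.8$&$1.285$\\
clean $+\ \ell_\infty$&$\ell_\infty$, radius $0.3$&$2$&$2$\\
$\ell_2+\ell_\infty$&$\ell_4$, radius $0.774$&$\le1.8$&$\le3.322$\\
\bottomrule
\end{tabular}
\end{table}

The entry $1.285$ is $\log10/\log6$, and reducing it to one takes 27 adversarial agents. In the last row, the union of the two training balls does not even contain the $\ell_4$ ball of radius $0.41$. To see this, take a vector with one entry just above $0.3$, the others equal, and $\ell_2$ norm just above $2$. These guarantees refer to the exact risk $J$, which empirical attacks only bound from below.

\section{Conclusion}
We determined how the risk of a heterogeneous adversarial network transfers to a single attack, with no condition on the architecture or on the common data distribution. The best constant is attained by one data-free decoder. It is explicit for all networks with two classes, and for networks with clean agents or with two sufficiently different norms for any number of classes. Decoding is necessary and is expensive in the worst case. It remains open which model classes admit efficient decoders, and how the price changes when the agents also differ in their data.

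\appendices

\section{Proofs of Lemma \ref{lem1} and Theorem \ref{th1}}\label{apA}
\begin{proof}[Proof of Lemma \ref{lem1}]
If $u$ lies in the intersection in (\ref{feas}), then $\sum_{y\in S}r_{yk_y}\le\sum_yf_y(u)=1$.

For the converse, the sets $x_y+\B_k$ are compact and finite in number. Hence there is $\eta>0$ such that the open $\eta$-neighborhoods of a subfamily have a common point only if the subfamily does. Let
\begin{equation}
t_y(u)=\max_k r_{yk}\max\Big\{1-\frac{\mathrm{dist}(u,x_y+\B_k)}{\eta},\,0\Big\}
\end{equation}
Feasibility gives $\sum_yt_y(u)\le1$, and we take $f_y=t_y+(1-\sum_{y'}t_{y'})/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Assume (ii) and fix $u$. Lemma \ref{lem1}, applied to $f(u+\cdot)$, gives $\sum_y\psi(CL_y(x_y))\le1$ for all $x_1,\ldots,x_m\in u+\B$. Taking the supremum over each $x_y$ separately gives $\sum_yt_y(u)\le1$. Hence $g(u)$ is a probability vector with $g_y(u)\ge t_y(u)$. If $u=x+\delta$ with $\delta\in\B$, then $x\in u+\B$, so $g_y(u)\ge\psi(CL_y(x))$. This is (\ref{pointwise}). When $f$ is continuous, so is $g$, since it is formed from continuous functions by minima and maxima over fixed compact sets. Thus (iii) holds, and taking expectations gives (i).

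Now suppose (ii) fails, so that $Z\triangleq\sum_y\psi(CE_y)>1$ for some points in $\B$ and some feasible array. Let $S=\{y:\psi(CE_y)>0\}$, and put mass $a_y$ on $(x_y,y)$ for $y\in S$. Lemma \ref{lem1} gives $\inf_fJ(f)\le\sum_{S}a_yE_y$. Every $x_y$ can be moved to the origin by the target attack, so $R(g)\ge\sum_Sa_y\phi(g_y(0))$ for all $g$.

For the classification error, take $a_y=1/|S|$. Then
\begin{equation}
\inf_gR(g)\ge1-\frac1{|S|}>1-\frac Z{|S|}=C\sum_{y\in S}a_yE_y
\end{equation}
For the cross-entropy, take $a_y=e^{-CE_y}/Z$. Gibbs' inequality gives
\begin{equation}
\inf_gR(g)\ge-\sum_{y\in S}a_y\log a_y=C\sum_{y\in S}a_yE_y+\log Z
\end{equation}
In both cases (i) fails.
\end{proof}

\section{Proofs of Theorem \ref{th2} and Corollary \ref{co1}}\label{apB}
\begin{proof}[Proof of Theorem \ref{th2}]
If the coupling exists, every feasible array satisfies
\begin{equation}
\sum_y\psi(E_y)\overset{(a)}{\le}\sum_{y,k}\pi_kr_{yk}=\mathbb{E}\sum_yr_{y\boldsymbol{k}_y}\overset{(b)}{\le}1
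\end{equation}
where $(a)$ uses the convexity of $\psi$ and $\psi(\phi(r))=r$, and $(b)$ uses (\ref{feas}) and (\ref{meet}). Hence $C^\star=1$.

Suppose instead that no coupling exists for some points in $\B$. Call $(k_1,\ldots,k_m)$ a \emph{meeting tuple} if the sets $x_y+\B_{k_y}$ have a common point. Represent it by the $m\times K$ array with ones at $(y,k_y)$ and zeros elsewhere. The array with all rows equal to $\pi^{\sf T}$ is outside the convex hull of these arrays. By separation, and after adding a constant to all entries, there is an array $v$ with
\begin{equation}
\sum_{y,k}\pi_kv_{yk}>0,\qquad\sum_yv_{yk_y}\le0\ \text{ for all meeting tuples}
\end{equation}
If there are no meeting tuples, take $v_{yk}=1$. For small $t>0$, the array $r_{yk}=1/m+tv_{yk}$ is feasible, because the constraints with $|S|<m$ have slack at $t=0$. Moreover,
\begin{equation}
\sum_y\psi(E_y)=1+t\sum_{y,k}\pi_kv_{yk}+O(t^2)>1
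\end{equation}
so $C^\star>1$ by Theorem \ref{th1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co1}]
Call agent $k$ weak if $d_k=\rho-\epsilon_k>0$. By serving the weak agents in decreasing order of $d_k$, condition (\ref{tails}) yields numbers $\gamma_{k\ell}\ge0$, supported on pairs with $k$ weak and $\epsilon_\ell\ge\rho+d_k$, such that
\begin{equation}
\sum_\ell\gamma_{k\ell}=\pi_k\ \ (k\text{ weak}),\qquad(m-1)\sum_k\gamma_{k\ell}\le\pi_\ell
\end{equation}
For each triple $(y,k,\ell)$, assign probability $\gamma_{k\ell}$ to the tuple with $k$ in position $y$ and $\ell$ elsewhere. Its sets all contain $(d_k/\rho)x_y$. For each agent $\ell$ that is not weak, assign probability $\pi_\ell-(m-1)\sum_k\gamma_{k\ell}$ to $(\ell,\ldots,\ell)$. Its sets all contain the origin. Every marginal is $\pi$, so $C^\star=1$.

For necessity, let the $x_y$ be distinct vertices of the cube $\B$, so that their pairwise distances are $2\rho$. If a meeting tuple has one radius at most $\rho-t$, its other $m-1$ radii are at least $\rho+t$. Taking the expected number of entries of each kind under the coupling gives (\ref{tails}).
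\end{proof}

\section{Proof of Lemma \ref{lem2}}\label{apC}
\begin{proof}
The equality case follows by substitution. Write $\beta=1-\alpha$, $C=\log m/F_m(\alpha)$, and $s=1-\sum_yr_y$, so that $c_y\le r_y+s$. The function $F_m$ is strictly concave, vanishes at zero, and has its maximum $\log m$ at $1-1/m$. In particular, $C\ge1$. The arithmetic-geometric mean inequality gives
\begin{equation}\label{amgm}
\sum_yr_y^\alpha c_y^\beta\le\sum_y(r_y+\beta s)=1+(m\beta-1)s
\end{equation}
This proves (\ref{fano}) when $s\le0$ or $\alpha=1-1/m$.

From now on, $\alpha<1-1/m$. Then $C>1$, and concavity gives $\tau\triangleq\alpha C<1$. It suffices to show that
\begin{equation}
\Phi\triangleq\sum_yr_y^{\alpha C}(r_y+s)^{\beta C}\le1
\end{equation}
on the simplex $\{r_y\ge0,\ s\ge0,\ s+\sum_yr_y=1\}$. Suppose that the maximum exceeds one, and fix a maximizer. By (\ref{amgm}), it has $s>0$. In the variables $\xi_y=r_y/s\in[0,\infty)$,
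\begin{equation}
\Phi=\frac{\sum_y\chi(\xi_y)}{(1+\sum_y\xi_y)^C},\qquad\chi(\xi)\triangleq\xi^{\alpha C}(1+\xi)^{\beta C}
\end{equation}
Since $\chi'(0^+)=\infty$, all $\xi_y$ are positive at the maximizer.

\emph{Step 1: Change of variables.} Put $\xi=\alpha b/(\beta-b)$, which is an increasing bijection from $b\in(0,\beta)$ to $\xi\in(0,\infty)$. Then $1+\xi=\beta(1-b)/(\beta-b)$ and
\begin{equation}\label{euler}
\frac{C\chi(\xi)}{\chi'(\xi)}=\frac{b(1-b)}{\beta-b}=\xi+b
\end{equation}
Up to an additive constant, $G(b)\triangleq\log\chi'(\xi)$ equals
\begin{equation*}
(\tau-1)\log b+(\beta C-1)\log(1-b)-(C-1)\log(\beta-b)
\end{equation*}
Using $1-\beta C=\tau-(C-1)$, we obtain
\begin{equation}\label{Gprime}
G'(b)=\frac{P(b)}{1-b}-\frac{1-\tau}{b},\quad P(b)\triangleq\tau+\frac{(C-1)\alpha}{\beta-b}
\end{equation}
Both $P$ and $P'$ are positive and strictly increasing. Hence $G$ is strictly convex.

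\emph{Step 2: Shape of the maximizer.} By (\ref{euler}),
\begin{equation}\label{grad}
\frac{\partial\log\Phi}{\partial\xi_y}=\frac{\chi'(\xi_y)-W}{\sum_j\chi(\xi_j)},\quad W\triangleq\frac{\sum_j(\xi_j+b_j)\chi'(\xi_j)}{1+\sum_j\xi_j}
\end{equation}
At the maximizer, $\chi'(\xi_y)=W$ for all $y$. It follows that $\sum_yb_y=1$ and that all values $G(b_y)$ agree.

If all $b_y$ equal $1/m$, then $r_y=\alpha/(m-1)$ and $r_y+s=\beta$. This gives $\Phi=1$, a contradiction. By strict convexity, the $b_y$ therefore take exactly two values, and $G'>0$ at the larger one. Thus $\chi''>0$ there. If two coordinates had that value, moving their $\xi$'s by equal amounts in opposite directions would increase $\Phi$. After relabeling, the maximizer therefore lies on the curve
\begin{equation}\label{curve}
b_1=a,\qquad b_2=\cdots=b_m=b\triangleq\frac{1-a}{m-1}
\end{equation}
with $a\in[1/m,\beta)$, at some parameter $a_0>1/m$.

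\emph{Step 3: Monotonicity along the curve.} Let $D(a)=G(a)-G(b)$, so that $D(1/m)=D(a_0)=0$. With $\kappa=ab/(1-b)$, equation (\ref{Gprime}) gives
\begin{align}
H(a)&\triangleq a(1-a)D'(a)=a(1-a)G'(a)+abG'(b)\notag\\
&=aP(a)+\kappa P(b)-(1-\tau)
\end{align}
Since $b\le1/2$, we have $\kappa\le a$. Since $a\le1-b$, we also have
\begin{equation}
\frac{d\kappa}{da}=\frac b{1-b}-\frac a{(m-1)(1-b)^2}\ge-1
\end{equation}
Consequently, for $a>1/m$, where $a>b$,
\begin{equation}
H'(a)\ge P(a)-P(b)+a\big(P'(a)-P'(b)\big)>0
\end{equation}
By Rolle's theorem, $H$ vanishes somewhere in $(1/m,a_0)$. Hence $D'>0$ on $[a_0,\beta)$, and $D>0$ on $(a_0,\beta)$.

On the curve (\ref{curve}), $\sum_yb_y=1$, so $W$ is an average of the numbers $\chi'(\xi_y)$ with positive weights. For $a>a_0$, the inequality $D(a)>0$ gives $\chi'(\xi_1)>W>\chi'(\xi_y)$ for $y\ge2$. As $a$ grows, $\xi_1$ increases and the other coordinates decrease. By (\ref{grad}), $\Phi$ is strictly increasing along the curve beyond $a_0$, which contradicts maximality.
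\end{proof}

\section{Proof of Theorem \ref{th3}}\label{apD}
\begin{proof}
For $x_1,x_2\in\B$, the difference $z=x_1-x_2$ ranges over $2\B$. An array is feasible exactly when
\begin{equation}\label{binfeas}
r_{1k}+r_{2\ell}\le1\quad\text{for all }(k,\ell)\in\mathcal{E}(z)
\end{equation}
The set $\mathcal{E}(z)$ is symmetric, and only finitely many such sets occur. Let $r^\star$ attain $V=V(z)$. The array with both rows equal to $r^\star$ is feasible, so (\ref{kraft}) requires $2\psi(CV)\le1$, that is, $CV\ge\phi(1/2)$. This is the lower bound.

For the upper bound, we may assume $V>0$. Since $\psi$ is nonincreasing, it suffices to verify (\ref{kraft}) for this $z$ with $C=\phi(1/2)/V$.

Consider first the classification error. The average of the two rows satisfies the constraints in (\ref{V}), so $E_1+E_2\ge2V$. Thus $CE_1+CE_2\ge1$, which implies (\ref{kraft}).

For the cross-entropy, all $r_k^\star$ are positive. An agent that belongs to no pair has $r_k^\star=1$, and every other agent has $r_k^\star<1$. The constraints are linear, so the optimality conditions provide symmetric multipliers $\lambda_{k\ell}\ge0$ on $\mathcal{E}(z)$ with
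\begin{equation}
\pi_k=r_k^\star\sum_\ell\lambda_{k\ell}\quad\text{whenever }r_k^\star<1
\end{equation}
and $r_k^\star+r_\ell^\star=1$ whenever $\lambda_{k\ell}>0$. Summing over the ordered pairs with $\lambda_{k\ell}>0$, we get
\begin{equation}
V=\frac12\sum_{k,\ell}\lambda_{k\ell}h(r_k^\star),\qquad E_y\ge\frac12\sum_{k,\ell}\lambda_{k\ell}E_y^{k\ell}
\end{equation}
where $E_y^{k\ell}=r_k^\star\phi(r_{yk})+r_\ell^\star\phi(r_{y\ell})$. The weights $\omega_{k\ell}=\lambda_{k\ell}h(r_k^\star)/(2V)$ add up to one, and
\begin{equation}
\sum_{y=1}^2e^{-CE_y}\overset{(a)}{\le}\sum_{k,\ell}\omega_{k\ell}\sum_{y=1}^2\exp\Big(-\frac{\log2}{h(r_k^\star)}E_y^{k\ell}\Big)\overset{(b)}{\le}1
\end{equation}
Here $(a)$ is Jensen's inequality. Step $(b)$ is Lemma \ref{lem2} with $m=2$, $\alpha=r_k^\star$, $r_y=r_{yk}$, and $c_y=r_{y\ell}$. Its hypothesis is (\ref{binfeas}) for $(k,\ell)$ and $(\ell,k)$.
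\end{proof}

\section{Proof of Theorem \ref{th4}}\label{apE}
\begin{proof}
Merge the agents into two. Write $r_y$ and $c_y$ for the adversarial and clean entries of an array, so that $E_y=\alpha\phi(r_y)+(1-\alpha)\phi(c_y)$. For the classification error, (\ref{kraft}) is equivalent to
\begin{equation}\label{subset}
C\sum_{y\in S}E_y\ge|S|-1\quad\text{for all sets }S\text{ of labels}
\end{equation}

Part (a) follows from Corollary \ref{co1}, since $(m-1)(1-\alpha)\le\alpha$.

For the upper bound in (b), any two points of $\B$ are within distance $\epsilon$. Thus each $x_y$ lies in the adversarial sets of all labels, and feasibility gives
\begin{equation}
c_y+\sum_{y'\ne y}r_{y'}\le1,\qquad s\triangleq1-\sum_yr_y\in[0,1]
\end{equation}
For the cross-entropy, (\ref{kraft}) is now Lemma \ref{lem2}. For the classification error, $E_y\ge1-r_y-(1-\alpha)s$. If $|S|=j\ge1$, then
\begin{equation}
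\sum_{y\in S}E_y\ge(1-s)(j-1)+sj\alpha
\end{equation}
The constant $C=(1-1/m)/\alpha$ satisfies $C\ge1$ and $Cj\alpha\ge j-1$, which gives (\ref{subset}).

For the lower bound in (b), take distinct points $x_y\in\B$. The clean sets are distinct singletons, so each constraint (\ref{feas}) contains at most one clean entry. For the cross-entropy, $r_y=\alpha/(m-1)$ and $c_y=1-\alpha$ are feasible and give $E_y=F_m(\alpha)$. For the classification error, $r_y=0$ and $c_y=1$ are feasible and give $E_y=\alpha$. In both cases, (\ref{kraft}) forces $C$ to be at least the value in (\ref{cleanprice}).

In (c), the choice $g=f$ gives $C^\star\le1/\alpha$. For the lower bounds in (c) and (d), take $x_2=-x_1$ with $\|x_1\|_p=\rho$, and give all other labels zero rows. Since $2\rho>\epsilon$, the entries $c_1=c_2=1$ and $r_1=r_2=1/2$ are feasible. Then (\ref{kraft}) forces $C\alpha\ge1$. If $\rho>\epsilon$, we may also take $r_1=r_2=1$, and (\ref{kraft}) fails for every $C$.
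\end{proof}

\section{Proofs of Theorem \ref{th5} and Corollary \ref{co2}}\label{apF}
\begin{proof}[Proof of Theorem \ref{th5}]
By symmetry, assume $\alpha\le1/2$. Write $r_y=r_{y1}$ and $c_y=r_{y2}$. For $y\ne y'$, we have $x_y-x_{y'}\in2\B\subseteq\B_1+\B_2$. Hence $x_y+\B_1$ meets $x_{y'}+\B_2$, and
\begin{equation}\label{cross}
r_y+c_{y'}\le1
\end{equation}

For the classification error, $E_y\ge\alpha(2-r_y-c_y)$. If $|S|=j\ge2$, summing (\ref{cross}) around a cycle through $S$ gives $\sum_SE_y\ge j\alpha$. This yields (\ref{subset}) with $C=(1-1/m)/\alpha$. The case $j\le1$ is immediate.

For the cross-entropy, put $t_y=\exp(-E_y\log2/h(\alpha))$ and $q=\log m/\log2$. We must show that $\sum_yt_y^q\le1$. Lemma \ref{lem2} for two labels gives $t_y+t_{y'}\le1$ for $y\ne y'$. Let $t=\max_yt_y$. If $t\le1/2$, the sum is at most $m2^{-q}=1$. Otherwise it is at most $t^q+(m-1)(1-t)^q$. This function is convex and equals one at $t=1/2$ and at $t=1$, so it is at most one in between.

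Finally, take $m$ points as in the statement. Sets of the same type are pairwise disjoint, so each constraint contains at most one $r$ and one $c$. Thus $(r_y,c_y)=(0,1)$ is feasible and gives $E_y=\alpha$ for the classification error. Likewise, $(r_y,c_y)=(\alpha,1-\alpha)$ is feasible and gives $E_y=h(\alpha)$ for the cross-entropy. Substituting into (\ref{kraft}) proves equality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co2}]
Let $q,q_1,q_2$ be the conjugate exponents of $p,p_1,p_2$. For all $w\in\mathbb{R}^M$,
\begin{align}
\epsilon_1\|w\|_{q_1}+\epsilon_2\|w\|_{q_2}&\overset{(a)}{\ge}e^{h(\theta)}(\epsilon_1\|w\|_{q_1})^{1-\theta}(\epsilon_2\|w\|_{q_2})^\theta\notag\\
&\overset{(b)}{\ge}2\rho_\theta\|w\|_q
\end{align}
where $(a)$ is the weighted arithmetic-geometric mean inequality and $(b)$ is H\"older's inequality. This comparison of support functions shows that $\frac12(\B_1+\B_2)$ contains the $\ell_p$ ball of radius $\rho_\theta$. Theorems \ref{th1} and \ref{th5} give the first claim.

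Now let $\theta=1/2$ and $\rho=\sqrt{\epsilon_1\epsilon_2}=\epsilon_2\sigma^{\Delta/2}=\epsilon_1\sigma^{-\Delta/2}$. With $e_1$ the first basis vector and $\one$ the all-ones vector, define
\begin{equation}\label{v}
v\triangleq\frac\rho2\big(e_1+M^{-1/p}\one\big)
\end{equation}
Then $\|v\|_p\le\rho$, while
\begin{equation}\label{vnorm}
\|v\|_{p_1}\ge\frac\rho2M^{\Delta/2}\ge\frac{\Lambda\epsilon_1}2,\qquad\|v\|_{p_2}\ge\frac\rho2\ge\frac{\Lambda\epsilon_2}2
\end{equation}
If $\Lambda>4m$, the points $x_y=yv/m$ satisfy the equality condition of Theorem \ref{th5}, which proves (a). For $t>2/\Lambda$, the vector $tv$ lies outside $\B_1\cup\B_2$, which proves (c).

For (b), let $w$ be the indicator vector of $\sigma$ coordinates. Then $\epsilon_1\|w\|_{q_1}=\epsilon_2\|w\|_{q_2}=\rho\|w\|_q$. Any larger $\ell_p$ ball contains a point $x_1$ with $w^{\sf T}x_1$ above this common value. Put $x_2=-x_1$. The hyperplane $w^{\sf T}u=0$ strictly separates the sets of label 1 from those of label 2. The array with two rows of ones and all other rows zero is therefore feasible, and it violates (\ref{kraft}) for every $C$.
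\end{proof}

\section{Proofs of Theorems \ref{th6} and \ref{th7}}\label{apG}
\begin{proof}[Proof of Theorem \ref{th6}]
With $\rho$ and $v$ as in (\ref{v}), let
\begin{equation}
\delta=\frac{5v}{\Lambda},\qquad b=\epsilon_2M^{-1/p_2}\one\in\B_2,\qquad z=b+\delta
\end{equation}
Put equal masses on $(z,1)$ and $(0,2)$. All entries are nonnegative, so (\ref{vnorm}) gives $z\notin2\B_1\cup2\B_2$. Also,
\begin{equation}
\one^{\sf T}z\ge\epsilon_2M^{1-1/p_2}+\tfrac52\epsilon_1M^{1-1/p_1}>\max_{u\in\B_1+\B_2}\one^{\sf T}u
\end{equation}
so $z\notin\B_1+\B_2$. No set of label 1 meets a set of label 2, and Lemma \ref{lem1} provides a classifier with $J=0$.

Any such classifier has $f_2=1$ on $\B_2$ and $f_1=1$ on $z+\B_2$. In particular, $f_2(z-\delta)=f_2(b)=1$ and $f_1(\delta)=f_1(z-b)=1$. Both samples are misclassified after a perturbation of norm $\|\delta\|_p\le5\rho/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th7}]
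Rescale so that $\epsilon_2=1$ and $\epsilon_1=\sigma$. Let $n=\lfloor\sigma/8\rfloor$, $N=2^n$, and $d=M-n>32\sigma$. Let $\xi_1,\ldots,\xi_N$ enumerate $\{\pm1\}^n$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}\le1/N$ of $\{\pm1\}^d$. Greedy selection therefore gives $\zeta_1,\ldots,\zeta_N\in\{\pm1\}^d$ at pairwise Hamming distance at least $d/4$. Define
\begin{equation}
x_i=\big(2\xi_i,\ \sqrt{\sigma/(2d)}\,\zeta_i\big)\in\mathbb{R}^M
\end{equation}
Then $\|x_i\|_2^2\le\sigma$. For $i\ne j$, we have $\|x_i-x_j\|_\infty>2$ and $\|x_i-x_j\|_1\ge\sqrt{\sigma d/8}>2\sigma$. For each $k$, the compact sets $x_i+\B_k$ are thus pairwise disjoint. We can choose open neighborhoods $U_i$ of $x_i+(\B_1\cup\B_2)$ such that no point lies in more than two of them.

Let $f^0_1(u)=\cos^2(2e_1^{\sf T}u)$ and $f_2^0=1-f_1^0$. Each of these functions vanishes somewhere in every translate of $\B_1$ or $\B_2$. Fix such a zero as the default answer to each attack query.

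For each $i$ and $y$, let $f^{i,y}$ be a continuous classifier that assigns probability one to $y$ on $x_i+(\B_1\cup\B_2)$ and equals $f^0$ outside $U_i$. Under the point mass at $(x_i,y)$, we have $J(f^{i,y})=0$. A default answer that lies outside $U_i$ remains an exact minimizer for $f^{i,y}$, and we return it. Other queries receive any valid answer.

Fix the random choices of the decoder, and run it at the input $u=0$ on $f^0$. It sees at most $T$ points, which meet at most $2T$ of the sets $U_i$. For every other $i$, its runs on $f^{i,1}$ and $f^{i,2}$ coincide with the run on $f^0$, so its two errors add up to one. Its error, averaged over $(i,y)$ and the random choices, is therefore at least $\frac12(1-2T/N)$. Some pair $(i,y)$ attains this bound, and the origin is within $\ell_2$ distance $\sqrt\sigma$ of $x_i$.
\end{proof}

\end{document}
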